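\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\dist}{\operatorname{dist}}

\title{The worst-case cost of solving underdetermined systems\\
whose generalized Newton flow is regular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the function and Jacobian evaluations needed to solve $m$ nonlinear
equations in $n\ge m$ unknowns. The Jacobian is $L$-Lipschitz, and its smallest
singular value is at least $\mu$ along the generalized Newton flow from the
initial point $x_0$, but not necessarily elsewhere. Let $h=L\|F(x_0)\|/\mu^2$.
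For $m=n$, classical path following reaches the residual $\mu^2/L$ with $O(h)$
evaluations. We prove that one extra unknown destroys this guarantee. For all
$1\le m<n$ and all $h$ above an absolute constant, the worst-case cost of the
best deterministic or randomized method is $\exp(\Theta(\min\{h,\,n\ln h\}))$.
For fixed $n$ it is $\Theta(h^n)$, the cost of a grid search. For $n\ge h$,
exponentially many evaluations in $h$ are needed even to halve the residual.
This determines the price of moving the regularity assumption of the
generalized continuation Newton method from its iterates to the flow that it is
designed to follow.
\end{abstract}

\section{Introduction}

Feasibility restoration in constrained optimization and the initialization of
differential-algebraic equations both lead to a system
\begin{align}
  F(x)=0, \qquad F:\R^n\to\R^m, \label{SYS}
\end{align}
with $m<n$. We also allow the square case $m=n$ for comparison. We use Euclidean
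norms and their induced matrix norms, and we write $\smin$ for the $m$-th
singular value of a matrix with $m$ rows. The Jacobian $J=F'$ is assumed to satisfy
\begin{align}
  \|J(x)-J(y)\|\le L\|x-y\| \qquad (x,y\in\R^n). \label{LIP}
\end{align}

Methods based on the merit function $\|F\|$ are well understood when
$\smin(J(x))\ge\mu>0$ at \emph{every} point. Their cost is governed by
\begin{align}
  h=L\|F(x_0)\|/\mu^2. \label{HDEF}
\end{align}
The modified Gauss--Newton method of Nesterov \cite{Nesterov} and the damped
Newton method of Polyak and Tremba \cite{PT} reach the residual $\mu^2/L$ in
$O(h)$ steps and then converge quadratically. Yudin and Gasnikov
\cite[Theorem 18]{YG} recently proved a matching lower bound $\Omega(h)$ for
methods that move in the span of the observed rows of the Jacobian. They also
discuss a lower bound of the same order by Shi and Wang, in which regularity is
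imposed at the queried points.

Continuation methods ask for less. They follow one curve and need regularity
only along it. For square systems, the conditioning along the curve controls
the number of steps \cite{AG,Deuflhard,SS}. For an underdetermined system, the
natural curve is the trajectory of the generalized Newton flow \cite{Branin,Tanabe}
\begin{align}
  \frac{dx}{dt}=-J(x)^{+}F(x), \qquad x(0)=x_0, \label{FLOW}
\end{align}
where $J^+=J^T(JJ^T)^{-1}$. Luo and Xiao \cite{LX} discretize this flow by
\begin{align}
  x_{k+1}=x_k-\frac{\Delta t_k}{1+\Delta t_k}\,J_k^{+}F(x_k). \label{GCN}
\end{align}
A trust-region ratio selects $\Delta t_k$ and decides whether the previous
Jacobian is kept. Their aim is to obtain the global convergence of the flow at
the cost of a merit-function method. Their convergence theorem
\cite[Theorem 1]{LX}, however, assumes a uniform lower bound on $\smin(J_k)$ for
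the matrices that the algorithm itself produces. One would like to replace this
by the usual hypothesis of continuation, namely that $\smin(J)\ge\mu$ along the
exact trajectory of \eqref{FLOW}.

We determine the price of this improvement, for all methods at once. Under the
hypothesis on the trajectory, let $N$ be the worst-case number of evaluations
that the best method needs to reach the residual $\mu^2/L$. For $m=n$, one has
$N=O(h)$. We prove that, for all $1\le m<n$ and all large $h$,
\begin{align}
  \ln N=\Theta\bigl(\min\{h,\;n\ln h\}\bigr),
  \qquad\text{and}\qquad N=\Theta(h^n)\ \text{ for fixed } n. \label{MAIN}
\end{align}
The constants in the first estimate are absolute. The lower bounds allow
randomization, arbitrary evaluation points and unlimited arithmetic, and the
method may approach any root. Thus the whole loss occurs between $m=n$ and
$m=n-1$. In fixed dimension, the knowledge that the flow converges regularly
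saves at most a constant factor over a grid search of the ball in which it moves.

The closest earlier results concern the cost of \emph{following} a flow.
Elkabetz and Cohen \cite{EC} show that gradient descent may need an exponentially
small step to stay near a gradient flow. For $m=1$, the flow \eqref{FLOW} is a
reparametrized gradient flow. Lower bounds for general initial value problems
are given by Kacewicz \cite{Kacewicz} and Kawamura \cite{Kawamura}. Such results
do not prevent a method from leaving the trajectory and finding a root in
another way. We use the same exponential sensitivity, together with the classical
argument of a hidden bump \cite{NY}. The main work is to make a regular flow reach
as many different places as the upper bounds permit, and to keep all its
possible trajectories on one two-dimensional surface. The first property gives
the sharp orders in \eqref{MAIN}. The second makes one extra unknown sufficient.

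Section 2 describes the model and gives the upper bounds. Section 3 builds a
family of systems from a tree embedded in $\R^n$. Section 4 chooses the trees
and proves \eqref{MAIN} in Theorems \ref{THMFIX} and \ref{THMALL}. Section 5
discusses the scope of the results. The letters $c$ and $C$ denote positive
absolute constants, whose values may change from line to line.

\section{Continuation methods for a regular Newton flow}

This section fixes the problem class and analyzes three deterministic methods.
The estimates are standard, and we include their short proofs for comparison
with the lower bounds.

\subsection{The regular Newton flow}

We call the flow \eqref{FLOW} \emph{$\mu$-regular} if it has a solution on
$[0,\infty)$ along which $\smin(J)\ge\mu$. This solution is unique, since the
vector field is locally Lipschitz near it. The substitution
\begin{align}
  \widetilde F(x)=\frac{L}{\mu^2}\,F\Bigl(x_0+\frac{\mu}{L}\,x\Bigr) \label{SCALE}
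\end{align}
gives $L=\mu=1$ and $x_0=0$, and it measures residuals in units of $\mu^2/L$.

\begin{definition}
The class $\mathcal F(m,n,h)$ consists of the $C^1$ maps $F:\R^n\to\R^m$ with a
$1$-Lipschitz Jacobian, with $\|F(0)\|\le h$, and with a $1$-regular flow from
$x_0=0$. An \emph{evaluation} at $x\in\R^n$ returns $F(x)$ and $J(x)$. We denote
by $N(m,n,h,\epsilon)$ the least $N$ for which some adaptive, possibly randomized,
method makes at most $N$ evaluations and, for every $F\in\mathcal F(m,n,h)$,
returns a point with $\|F(x)\|\le\epsilon$ with probability at least $2/3$.
\end{definition}

In the rest of this section $F\in\mathcal F(m,n,h)$. We put $\bar h=\|F(0)\|$,
assume $\bar h>0$, and put $u=F(0)/\bar h$.

\begin{property}[Branin \cite{Branin}, Tanabe \cite{Tanabe}] \label{PROP}
The closure of the trajectory is a curve $\gamma:[0,\bar h]\to\R^n$ with
\[
  \gamma'(s)=-J(\gamma(s))^+u, \qquad \|\gamma'(s)\|\le1, \qquad
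  F(\gamma(s))=(\bar h-s)u.
\]
Its end point $x^*$ satisfies $F(x^*)=0$, $\|x^*\|\le h$ and $\smin(J(x^*))\ge1$.
\end{property}
\begin{proof}
Since $JJ^+=I$, we have $F(x(t))=e^{-t}F(0)$. The substitution
$s=\bar h(1-e^{-t})$ gives the formulas for $s<\bar h$. The curve is
$1$-Lipschitz, so it extends to $s=\bar h$ by continuity.
\end{proof}

\subsection{The tracing methods and the grid search}

All three methods end with full Newton steps. We use repeatedly the estimate
$\|F(x+d)-F(x)-J(x)d\|\le\|d\|^2/2$.

\begin{lemma} \label{LEMLOC}
Every point $z_0$ with $\|z_0-x^*\|\le1/8$ satisfies
\begin{align}
  \smin(J(z_0))\ge3/4, \qquad \|J(z_0)^+F(z_0)\|\le1/4. \label{TEST}
\end{align}
From any point that satisfies \eqref{TEST}, the iteration
$z_{k+1}=z_k-J(z_k)^+F(z_k)$ gives $\|F(z_k)\|\le2^{-2^k}$ for $k\ge1$.
\end{lemma}
\begin{proof}
In the first claim, $\smin(J(z_0))\ge7/8$, and an expansion of $F(x^*)$ at $z_0$
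gives $\|J(z_0)^+F(z_0)\|\le\frac18+\frac87\cdot\frac1{128}$. For the second claim,
let $d_k=\|z_{k+1}-z_k\|$. As long as the iterates stay within $1/2$ of $z_0$, we
have $\smin(J)\ge1/4$, $\|F(z_{k+1})\|\le d_k^2/2$ and $d_{k+1}\le2d_k^2$. By
induction, $2d_k\le2^{-2^k}$ and $\sum_k d_k<1/2$.
\end{proof}

\begin{lemma} \label{LEMUP}
Let $\epsilon\ge1$. Deterministic methods achieve
\begin{align}
  N(n,n,h,\epsilon)&\le 8h+2, \label{UP1}\\
  N(m,n,h,\epsilon)&\le 8he^{3h}+2, \label{UP2}\\
  N(m,n,h,\epsilon)&\le (1+2h/\sqrt\epsilon)^n. \label{UP3}
\end{align}
\end{lemma}
\begin{proof}
For the first two bounds we make $T$ steps from $x_0=0$, with $\tau=\bar h/T$ and
$\gamma_k=\gamma(k\tau)$. By Lemma \ref{LEMLOC}, it suffices to obtain
$\|x_T-x^*\|\le1/8$ and to add one Newton step.

(i) Let $m=n$ and $T=\lceil8h\rceil$, and set
\[
  x_{k+1}=x_k-J(x_k)^{-1}\bigl(F(x_k)-(\bar h-(k+1)\tau)u\bigr).
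\]
If $\|x_k-\gamma_k\|\le\tau$, then $\|x_k-\gamma_{k+1}\|\le2\tau$ and
$\|x_{k+1}-\gamma_{k+1}\|\le2\tau^2/(1-\tau)\le\tau\le1/8$.

(ii) Let $T=\lceil8he^{3h}\rceil$, $v(x)=J(x)^+u$ and $x_{k+1}=x_k-\tau v(x_k)$.
Let $y$ lie on $\gamma$, let $\|x-y\|\le1/8$, and let $P$ be the orthogonal
projection onto $\ker J(x)$. We have $v(y)=J(y)^T\lambda$ with $\|\lambda\|\le1$, and
\[
  v(x)-v(y)=P\,(J(x)-J(y))^T\lambda+J(x)^+(J(y)-J(x))\,v(y).
\]
Hence $\|v(x)-v(y)\|\le3\|x-y\|$. Therefore $a_k=\|x_k-\gamma_k\|+\tau$ satisfies
$a_{k+1}\le(1+3\tau)a_k$ whenever $a_k\le1/8$. By induction,
$a_k\le\tau e^{3k\tau}\le1/8$ for $k\le T$.

(iii) Let $\delta=\sqrt\epsilon$. The ball $\|x\|\le h$ has a $\delta$-net with at
most $(1+2h/\delta)^n$ points. We evaluate at all of them and minimize
$\|F(x)+J(x)d\|$ over the net points $x$ and $\|d\|\le\delta$. The choice
$x+d=x^*$ shows that the minimum is at most $\delta^2/2$. Thus the minimizer
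satisfies $\|F(x+d)\|\le\delta^2=\epsilon$.
\end{proof}

\begin{remark}
For $\epsilon<1$, Lemma \ref{LEMLOC} adds only $O(\ln\ln(4/\epsilon))$ evaluations.
In case (iii) one then uses a $1/8$-net and the test \eqref{TEST}. We therefore
concentrate on $\epsilon\ge1$.
\end{remark}

\begin{remark}
Lemma \ref{LEMLOC} uses a new Jacobian at each step. The rule of \cite{LX} keeps
the Jacobian and doubles $\Delta t_k$ when the ratio $\rho_k$ of the actual to the
predicted reduction satisfies $|1-\rho_k|\le1/4$. This rule can converge only
linearly on simple examples. For $F(x)=x+x^2/2$ and $0<x_0\le1/4$, the iterates
\eqref{GCN} stay in $(0,x_0]$, and the mean value theorem gives
$\rho_k\in[4/5,1]$. Thus $J_k=1+x_0$ for all $k$, and
$x_{k+1}/x_k\to x_0/(1+x_0)>0$. The superlinear rate in \cite[Theorem 2]{LX}
therefore does not hold as stated. We make no use of it.
\end{remark}

\section{Construction of the hard systems}

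We write $F=(f,G)$, where $f$ is scalar and $G$ has $m-1$ components. For $m=1$,
all statements about $G$ are void. The map $G$ will vanish on a two-dimensional
ribbon that branches like a tree. On this ribbon the Newton flow follows the
lines of steepest descent of $f$. A tiny sideways displacement near the root of
the tree decides which leaf the flow reaches. For each leaf we then make two
local changes: one produces the required displacement, and the other creates a
root of $F$ near that leaf.

A \emph{gradient line} of a function is an integral curve of its gradient,
oriented so that the function increases.

\subsection{Three auxiliary functions}

The first lemma extends functions with constants that do not depend on the
dimension. It uses the regularization of Lasry and Lions \cite{LL}; see \cite{ALM}
for general extension formulas of this kind.

\begin{lemma} \label{LEMEXT}
Let $E\subset\R^n$ be nonempty, and let $\ell:E\to[0,H]$ satisfy
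$|\ell(p)-\ell(q)|\le\alpha\|p-q\|^2$ with $\alpha>0$. Then there is
$B:\R^n\to[0,H]$ with a $4\alpha$-Lipschitz gradient such that $B=\ell$ and
$\nabla B=0$ on $E$.
\end{lemma}
\begin{proof}
Define
\[
  V(y)=\max\Bigl\{0,\ \sup_{p\in E}\bigl(\ell(p)-\alpha\|y-p\|^2\bigr)\Bigr\},
  \qquad B(x)=\inf_y\bigl(V(y)+2\alpha\|x-y\|^2\bigr).
\]
Then $0\le B\le V\le H$, $V=\ell$ on $E$, and $V+\alpha\|\cdot\|^2$ is convex. The
function $B-2\alpha\|\cdot\|^2$ is an infimum of affine functions, so it is
concave. The function
\[
  B(x)+2\alpha\|x\|^2=\inf_y\bigl(V(y)+\alpha\|y\|^2+\alpha\|2x-y\|^2\bigr)
\]
is convex. These two properties imply that $B$ is differentiable with a
$4\alpha$-Lipschitz gradient \cite{LL}. For $p\in E$, we have
$B(p)\ge\inf_y(\ell(p)+\alpha\|y-p\|^2)=\ell(p)$ and
$B(x)\le\ell(p)+2\alpha\|x-p\|^2$. Hence $B(p)=\ell(p)$ and $\nabla B(p)=0$.
\end{proof}

The second function amplifies sideways displacements. Equivalently, it contracts
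them when its gradient lines are followed backwards.

\begin{lemma} \label{LEMRIDGE}
Let $Y>0$, let $\lambda\ge0$ be smooth with $Y^2|\lambda'|\le1$, and let
$\psi(s,y)=s+\lambda(s)y^2/2$. Then $\|\nabla\psi\|\ge1/2$ on the strip $|y|\le Y$.
Followed backwards from a point $(s_2,y_2)$ of the strip, a gradient line is a
graph $y(s)$ with
\[
  |y(s_1)|\le|y_2|\exp\Bigl(-\frac23\int_{s_1}^{s_2}\lambda(s)\,ds\Bigr)
  \qquad(s_1\le s_2).
\]
\end{lemma}
\begin{proof}
On the strip, $1/2\le\partial_s\psi\le3/2$ and $dy/ds=\lambda y/\partial_s\psi$.
\end{proof}

The third function divides one bundle of gradient lines into two.

\begin{lemma} \label{LEMJUN}
There are an absolute constant $R\ge10$ and a smooth function $\psi:\R^2\to\R$ with
the following properties.
\begin{enumerate}
\item[(i)] $\psi(s,y)=s$ for $s\le-R$, $|y|\le2$, and $\psi(s,y)=|y|$ for
$|y|\ge R$, $|s|\le2$.
\item[(ii)] Every point of the two exit segments $\{|s|\le1,\ y=\pm R\}$ is reached
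by a gradient line that starts on the entry segment $\{s=-R,\ |y|\le1\}$. This line
stays in $[-R,R]^2$, and $\|\nabla\psi\|\ge c$ along it.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a smooth convex curve $\Gamma$ that comes from $s=-\infty$ along the line
$y=3$, turns left through a right angle, and goes to $y=+\infty$ along the line
$s=0$. Make the turn so wide that the open $3$-neighbourhood of $\Gamma$ is a
tubular neighbourhood. This tube lies in $\{y>0\}$. Choose $s_0$ so that the turn
lies in $(-s_0,s_0)^2$. Choose a regular smooth parameter on $\Gamma$ that equals
$s$ where $s\le-s_0$ and equals $y$ where $y\ge s_0$.

On the tube, let $\psi$ be the parameter of the nearest point of $\Gamma$. Its
gradient does not vanish, and its gradient lines are the curves parallel to
$\Gamma$. Extend $\psi$ evenly in $y$ to the mirror image of the tube, and put
$\psi=s$ on $\{s<-s_0,\ |y|<6\}$. These definitions agree where they overlap. Now
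add $\lambda(s)y^2/2$, where $\lambda\ge0$ is smooth, has compact support in
$(-\infty,-s_0-3)$, and satisfies $|\lambda'|\le1/16$ and $\int\lambda=3$. A smooth
cutoff extends $\psi$ to $\R^2$ without changing it near the two closed tubes of
radius $2$ or near $\{s\le-s_0-1,\ |y|\le5\}$. Choose $R\ge10$ so that the support of
$\lambda$ lies in $(-R,-s_0-3)$. Then (i) holds.

Follow the gradient line backwards from an exit point. It is parallel to $\Gamma$,
or to its mirror image, until it meets $s=-s_0-3$ with $2\le|y|\le4$. By Lemma
\ref{LEMRIDGE} with $Y=4$, it then meets $s=-R$ with $|y|\le4e^{-2}<1$. All these
lines lie in a compact subset of $[-R,R]^2$ on which $\nabla\psi\ne0$.
\end{proof}

\subsection{The base system on a tree}

Consider a finite rooted tree in $\R^n$, $n\ge2$, whose edges are segments of length
at least $1$, directed away from the root $o$. The \emph{depth} $d(p)$ of a point $p$
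of the tree is the length of the path from $o$ to $p$. A vertex other than the
root and the leaves is \emph{interior}.

\begin{definition} \label{DEFTREE}
The tree is \emph{admissible} with parameters $(D,M,r)$, where $M\ge2$ and $r\ge1$,
if the following conditions hold.
\begin{enumerate}
\item[(T1)] Exactly one edge, the \emph{trunk}, leaves the root. Its length is at
least $1+\ln M$.
\item[(T2)] Each interior vertex has one outgoing edge, or two outgoing edges with
opposite directions. They are orthogonal to the incoming edge.
\item[(T3)] If $p$ and $q$ lie on edges without a common vertex, then
$\|p-q\|\ge1$ and $|d(p)-d(q)|\le9\|p-q\|^2$.
\item[(T4)] All leaves have depth $D$, and $M$ of them are \emph{marked}. The marked
leaves have mutual distances at least $r$. Each of them has distance at least $r$
from every edge of its own path from $o$, except the last edge.
\end{enumerate}
\end{definition}

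For $r=1$, the distance conditions in (T4) follow from (T2) and (T3). The second
inequality in (T3) will allow us to fill the space between the branches without
increasing the Lipschitz constant of the Jacobian.

For the rest of this section, fix $1\le m<n$ and an admissible tree. Dilate the tree
by a factor $K\ge K_0$, where $K_0\ge10R$ is a sufficiently large absolute constant.
Points and depths now refer to the dilated tree, whose leaves have depth $H=KD$.
Put $\tau=1/(2M)$, and fix $A$ with $0\le A\le K^2r^2$.

\begin{lemma} \label{LEMBASE}
There is a map $F_*=(f,G):\R^n\to\R^m$ with a $C$-Lipschitz Jacobian and the
following properties.
\begin{enumerate}
\item[(i)] $f\ge A+1$ on $\R^n$, and $f(w)=A+2$ at every leaf $w$.
\item[(ii)] Let $a$ be the unit direction of the trunk. There are a unit vector
$b\perp a$ and a matrix $Q$ with $m-1$ orthonormal columns orthogonal to $a,b$ such that
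\[
  f(x)=A+2+H-a^T(x-o), \qquad G(x)=Q^T(x-o)
\]
near the rectangle $\{o+sa+yb:\ 0\le s\le3,\ |y|\le1\}$.
\item[(iii)] For every marked leaf $w$, there is a gradient line $\Gamma_w$ of $-f$
from a point $o+3a+y_wb$ with $|y_w|\le\tau^2$ to $w$. Along it,
\begin{align}
  \|\nabla f\|\ge c, \qquad G=0, \qquad G'\,\nabla f=0, \qquad \smin(G')\ge1.
  \label{ALONG}
\end{align}
The line has distance at least $3$ from $o$. Its intersection with the ball of
radius $Kr/2$ about $w$ is a radius of that ball.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: frames.} Consider an edge that starts at $p$ and has unit direction $a$
and length $l\ge K$. We choose a unit vector $b(s)\perp a$ along it. It is parallel to
the preceding edge for $s\le3R$ and parallel to the following edges for $s\ge4R$. On
the trunk and on the edges that end in leaves, only one of these conditions applies,
and we take $b$ constant. We also take $b$ constant when the two required directions
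are parallel, which is always the case for $n=2$. In all these cases we put $\theta=0$
and $O(s)=I$.

Otherwise, let $O(s)$ be the rotation through an angle $\theta(s)$ in the plane of the
two required directions, and put $b(s)=O(s)b(0)$. Here $\theta$ is a multiple of a fixed
smooth step function on $[3R,4R]$, with $|\theta|\le\pi/2$ and $|\theta'|\le1$. Let
$b^\perp(s)$ be the unit vector of this plane obtained from $b(s)$ by a quarter turn, so
that $b'=\theta'b^\perp$ and $(b^\perp)'=-\theta'b$.

Since $m-1\le n-2$, we can choose on the trunk a matrix $Q$ with $m-1$ orthonormal
columns orthogonal to $a$ and $b$. We transport it along each edge by $Q(s)=O(s)Q(0)$
and pass it unchanged through each interior vertex. The columns remain orthogonal to
$a$ and $b(s)$, because the plane spanned by these two vectors at a vertex is the same
for all incident edges.

\emph{Step 2: local formulas.} With the edge we associate the open tube
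\[
  \{p+sa+\xi:\ \xi\perp a,\ \|\xi\|<2,\ R<s<l-R\}.
\]
At the root we replace the bound $R<s$ by $-1<s$. At a leaf we replace $s<l-R$ by
$s<l+1$. With an interior vertex we associate the open ball of radius $3R$ about it.
By (T2) and (T3), the tubes are pairwise disjoint. An edge that does not contain an
interior vertex $v$ has no common vertex with at least one of the edges at $v$, so its
distance from $v$ is at least $K$. Hence the balls are pairwise disjoint, and a ball
meets only the tubes of its incident edges. Let $U$ be the union of all tubes and balls.

On a tube, write $s=a^T(x-p)$, $y=b(s)^T(x-p)$, $z=b^\perp(s)^T(x-p)$ and
$q=y\theta'(s)$, and define
\begin{align}
  \varphi(x)=d(p)+s+\frac{zq}{1+q^2}, \qquad g(x)=Q(s)^T(x-p). \label{TUBE}
\end{align}
The fraction is omitted when $\theta=0$. On the trunk we add $\lambda(s)y^2/2$ to
$\varphi$, where $\lambda$ is smooth, is supported in $[3,l-3R]$, and satisfies
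\[
  0\le\lambda\le1, \qquad |\lambda'|\le1, \qquad |\lambda''|\le C, \qquad
  \textstyle\int\lambda\ge l/2.
\]
We take $\lambda=0$ near $s=3$. Next, let $v$ be an interior vertex with incoming unit
direction $a$ and an outgoing unit direction $\hat a$. On its ball, define
\begin{align}
  \varphi(x)=d(v)+\psi\bigl(a^T(x-v),\,\hat a^T(x-v)\bigr), \qquad g(x)=Q^T(x-v),
  \label{BALL}
\end{align}
where $\psi$ is given by Lemma \ref{LEMJUN} and $Q$ is the frame at $v$. On the overlap
of a ball and a tube we have $\theta'=0$ and $\lambda=0$. By Lemma \ref{LEMJUN}(i), the
formulas agree there.

Thus $\varphi$ and $g$ are smooth on $U$. On each piece, $\varphi$ depends on at most
three Euclidean coordinates. On a tube, $g=Q(0)^TO(s)^T\xi$ with $\|\xi\|<2$. Therefore
$\|g\|$ and the operator norms of the first two derivatives of $\varphi$ and $g$ are at
most $C$. Every $x\in U$ lies within $3R$ of a point $p'$ of the tree with
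$|\varphi(x)-d(p')|\le C$. Interior vertices have depth at most $H-K$, so a large $K_0$
gives $\varphi\le H+1$ on $U$.

\emph{Step 3: the ribbon.} Let $\Sigma$ be the union of the squares
$\{v+sa+y\hat a:\ |s|,|y|\le R\}$ at the interior vertices and the strips
$\{p+sa+yb(s):\ R\le s\le l-R,\ |y|\le1\}$ along the edges. We continue the strips to
$s=0$ at the root and to $s=l$ at the leaves. The remaining ends of the strips are entry
or exit segments of the squares. The open $1$-neighbourhood of $\Sigma$ lies in $U$.

On $\Sigma$ we have $g=0$. Moreover $g'Q=I$, which gives $\smin(g')\ge1$. The vector
$\nabla\varphi$ is tangent to $\Sigma$ on the flat pieces, because there $\varphi$
depends only on the coordinates of the piece. On a twisted strip, $z=0$ and
$\nabla z=b^\perp-qa$, so
\begin{align}
  \nabla\varphi=\frac{a+qb^\perp}{1+q^2}
  =\frac{1}{1+q^2}\,\frac{\partial}{\partial s}\bigl(p+sa+yb(s)\bigr). \label{TWIST}
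\end{align}
Hence $g'\,\nabla\varphi=0$ on all of $\Sigma$. On each strip other than that of the
trunk, the gradient lines are the curves $y=\text{const}$, and
$\|\nabla\varphi\|\ge1/\sqrt2$.

Start at a marked leaf $w$ and follow the gradient line of $\varphi$ backwards. It runs
along the last edge to an exit segment. By Lemma \ref{LEMJUN}(ii), it crosses the square
to the entry segment. By \eqref{TWIST}, it then runs along the preceding strip to another
exit segment. Repeating this argument, we arrive on the strip of the trunk with
$|y|\le1$. The trunk has length $l\ge K(1+\ln M)$. By Lemma \ref{LEMRIDGE} with $Y=1$,
the line meets $s=3$ at a point with
\[
  |y_w|\le e^{-l/3}\le(eM)^{-K/3}\le\tau^2.
\]
This defines $\Gamma_w$. Apart from its final straight part, it stays within $2R$ of the
earlier edges of the path to $w$. Since $Kr-2R>Kr/2$, condition (T4) gives the last
claim in (iii). All edges other than the trunk have distance at least $K$ from $o$, so
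$\dist(o,\Gamma_w)\ge3$.

\emph{Step 4: extension to $\R^n$.} Apply Lemma \ref{LEMEXT} with $\alpha=4$ to the
values $1$ on $\{\dist(\cdot,\Sigma)\le1/4\}$ and $0$ on $\{\dist(\cdot,\Sigma)\ge3/4\}$.
We obtain a cutoff $\chi:\R^n\to[0,1]$ with compact support in $U$. Its gradient is
$16$-Lipschitz and vanishes on $\Sigma$, so $\|\nabla\chi\|\le12$.

Let $E$ be a maximal $1$-separated subset of the tree. If $p_1,p_2$ lie on the same edge
or on edges with a common vertex, then $|d(p_1)-d(p_2)|\le\sqrt2\,\|p_1-p_2\|$ by (T2).
Condition (T3) remains true after the dilation. Thus Lemma \ref{LEMEXT} applies to
$\ell=H-d$ on $E$ with $\alpha=9$, and it gives a function $B\ge0$. Define
\begin{align}
  f=A+2+\chi\,(H-\varphi)+(1-\chi)B, \qquad G=\chi g. \label{BASE}
\end{align}
Since $\varphi\le H+1$, we have $f\ge A+1$. Near $\Sigma$ we have $f=A+2+H-\varphi$ and
$G=g$. Together with Step 3, this proves (i)--(iii).

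It remains to bound the Lipschitz constant. Every $x\in U$ lies within $3R+1$ of a point
$p_1\in E$ with $|\varphi(x)-d(p_1)|\le C$. At this point, $B(p_1)=H-d(p_1)$ and
$\nabla B(p_1)=0$. Hence $\zeta=H-\varphi-B$ satisfies $|\zeta|\le C$ and
$\|\nabla\zeta\|\le C$ on $U$, and $\nabla\zeta$ is locally $C$-Lipschitz there. By the
product rule, $f=A+2+B+\chi\zeta$ and $G=\chi g$ have locally $C$-Lipschitz derivatives
on all of $\R^n$. These derivatives are then globally $C$-Lipschitz.
\end{proof}

\subsection{The hidden perturbations}

The base system has no root. We now give it one, and direct the flow to it, by changing
$f$ in two balls. Number the marked leaves by $i=0,\dots,M-1$. For the leaf $w$ with
number $i$, put $s_w=1+i/M$ and $o_w=o+s_wa$, where $a$ is the direction of the trunk. Define
\[
  \Omega_w=\{x:\ \|x-o_w\|<\tau\}\cup\{x:\ \|x-w\|<Kr/2\}.
\]
The balls of the first kind are pairwise disjoint, and so are those of the second kind.
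Thus each point of $\R^n$ belongs to at most two of the sets $\Omega_w$.

\begin{lemma} \label{LEMHID}
There are absolute constants $L_0\ge1\ge\mu_0>0$ with the following property. For every
marked leaf $w$, there is a map $F_w$ with an $L_0$-Lipschitz Jacobian that equals $F_*$
outside a compact subset of $\Omega_w$. Its flow from $o$ is $\mu_0$-regular, and
$\|F_w(o)\|=A+2+H$.
\end{lemma}
\begin{proof}
Fix a smooth nonincreasing function $\beta$ that equals $1$ on $[0,1/2]$ and $0$ on
$[3/4,\infty)$. Fix a smooth nondecreasing function $\eta$ that equals $0$ on
$(-\infty,-1/4]$ and $1$ on $[1/4,\infty)$. With $a,b$ from Lemma \ref{LEMBASE}(ii),
write $s=a^T(x-o)$ and $y=b^T(x-o)$. Put $Y(s)=y_w\,\eta((s-s_w)/\tau)$ and
\begin{align}
  \kappa_w(x)=\beta\Bigl(\frac{\|x-o_w\|}{\tau}\Bigr)\,
     \frac{(y-Y(s))\,Y'(s)}{1+Y'(s)^2}, \qquad
  \omega_w(x)=(A+3)\,\beta\Bigl(\frac{2\|x-w\|}{Kr}\Bigr). \label{PERT}
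\end{align}
Define $f_w=f-\kappa_w-\omega_w$ and $F_w=(f_w,G)$.

Since $A\le K^2r^2$, we have $\|\nabla^2\omega_w\|\le C$. Write $y_w=\varsigma\tau^2$
with $|\varsigma|\le1$, and let $\tilde x=(x-o_w)/\tau$, $\tilde s=a^T\tilde x$ and
$\tilde y=b^T\tilde x$. Then
\[
  \kappa_w(x)=\tau^2\,\beta(\|\tilde x\|)\,
  \frac{(\tilde y-\varsigma\tau\eta(\tilde s))\,\varsigma\eta'(\tilde s)}
       {1+\varsigma^2\tau^2\eta'(\tilde s)^2},
\]
so $\|\nabla^2\kappa_w\|\le C$ as well. This gives $L_0$.

Consider the curve that consists of $o+sa+Y(s)b$, $0\le s\le3$, followed by $\Gamma_w$.
Near its first part, $\omega_w=0$ by (T4). Where $|s-s_w|\le\tau/4$, the factor $\beta$
in $\kappa_w$ equals $1$ near the curve, because $|Y|\le\tau^2\le\tau/4$. Elsewhere on
this part, $Y'=0$ and $\nabla\kappa_w=0$. In both cases,
\[
  -\nabla f_w=a+\frac{Y'}{1+Y'^2}\,(b-Y'a)=\frac{a+Y'b}{1+Y'^2}.
\]
This vector is tangent to the curve and orthogonal to the columns of $Q$. Its norm is at
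least $c$, since $|Y'|\le C$. Near $\Gamma_w$ we have $\kappa_w=0$. The term $\omega_w$
acts only on the final radius, where $\nabla\omega_w$ is a nonnegative multiple of
$-\nabla f$. Thus the whole curve is a gradient line of $-f_w$, and \eqref{ALONG} holds
along it with $f_w$ in place of $f$.

Let $J_w$ be the Jacobian of $F_w$. By \eqref{ALONG}, on the curve we have
\[
  J_wJ_w^T=\begin{bmatrix}\|\nabla f_w\|^2&0\\0&G'G'^T\end{bmatrix},
  \qquad J_w^+F_w=\frac{f_w\,\nabla f_w}{\|\nabla f_w\|^2}.
\]
The first identity gives $\smin(J_w)\ge\mu_0$. Along the curve, $f_w$ decreases strictly
from $f_w(o)=A+2+H$ to $f_w(w)=-1$. Parametrize the part where $f_w>0$ by
$f_w(x(t))=e^{-t}f_w(o)$. By the second identity, $x(t)$ solves \eqref{FLOW} for all $t\ge0$.
\end{proof}

\begin{remark}
The inequality $m<n$ enters only through the choice of $Q$ in Step 1. It allows the set
$G=0$ to be regular and to contain a two-dimensional ribbon. A displacement across the
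ribbon that keeps $f$ constant does not change $F$, so a Newton corrector does not remove
it. For $m=n$ there is no such direction, and this is why \eqref{UP1} holds.
\end{remark}

\section{Complexity analysis}

We first show that solving the systems $F_w$ is a search among the $M$ marked leaves. It
then remains to find admissible trees with small depth and many leaves.

\begin{lemma} \label{LEMLOW}
There is an absolute constant $C_1\ge1$ with the following property. Suppose that $\R^n$
contains an admissible tree with parameters $(D,M,r)$, and that
\[
  K\ge K_0, \qquad h\ge C_1KD, \qquad 0<\epsilon\le\min\{h/2,\ K^2r^2\}.
\]
Then $N(m,n,h,\epsilon)\ge M/3-1$ for every $1\le m<n$.
\end{lemma}
\begin{proof}
Put $\Lambda=L_0/\mu_0^2\ge1$, $C_1=4\Lambda$ and $A=\epsilon/\Lambda$. Apply the
substitution \eqref{SCALE}, with $L_0$, $\mu_0$ and $o$, to $F_*$, to the maps $F_w$ and
to the sets $\Omega_w$. The initial residuals become $\epsilon+\Lambda(2+KD)\le h$.
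Hence every $F_w$ belongs to $\mathcal F(m,n,h)$, while
$\|F_*\|\ge\Lambda(A+1)>\epsilon$ everywhere.

Take a method with at most $N$ evaluations and fix its random choices. Run it on $F_*$;
if it is undefined on the answers that it receives, let it stop and return $0$. Its
evaluation points and its output meet at most $2(N+1)$ of the sets $\Omega_w$. For every
other $w$, the maps $F_w$ and $F_*$ agree near all these points. The run on $F_w$ is then
the same as the run on $F_*$, and it fails. Averaging over the random choices and over a
uniformly chosen $w$, we obtain $2/3\le2(N+1)/M$.
\end{proof}

\subsection{The exact order in fixed dimension}

To match the grid search, the leaves must occupy a fixed fraction of an $n$-dimensional
ball at unit scale. We use the H-tree known from circuit layout \cite{Leiserson}. We
leave gaps around its long edges, so that (T3) holds. The gaps grow slowly enough that
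only a constant factor of the volume is lost.

\begin{lemma} \label{LEMH}
For all $n\ge2$ and $k\ge1$, there is an admissible tree in $\R^n$ with $D\le4n^22^k$,
$M=2^{nk}$ and $r=1$.
\end{lemma}
\begin{proof}
Put $\delta_j=(3/2)^j$, $S_j=3(2^j-\delta_j)$ and $l_j=S_j-S_{j-1}$. Then
\[
  S_0=0, \qquad l_j=S_{j-1}+\delta_j, \qquad S_j\le3\cdot2^j, \qquad 2^j\le\delta_j^2.
\]
Start with a trunk of length $2^k$ in the coordinate direction $e_n$, and assign to it
the scale $k+1$. For $j=k,\dots,1$, and within each $j$ for $i=1,\dots,n$, continue every
current end by the two edges $\pm l_je_i$, which have scale $j$. There are $2^{nk}$
leaves, and we mark all of them. They have depth $2^k+nS_k\le4n2^k$. From a point on an
edge of scale $j$, the remaining path to a leaf has length at most $3n2^j$.

Let $p,q$ lie on edges without a common vertex, where the edge of $q$ was created no
earlier than that of $p$. If the edge of $p$ is an ancestor of the edge of $q$, let $v$
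be its terminal vertex. Otherwise, let $v$ be the vertex where the paths to the two
edges separate. The path to $q$ leaves $v$ along an edge $\sigma l_je_i$ with
$\sigma=\pm1$. This is not the edge of $q$, since the two given edges would then share
$v$. The later edges of this path that are parallel to $e_i$ have total length at most
$S_{j-1}$. Hence
\[
  \sigma(q_i-v_i)\ge l_j-S_{j-1}=\delta_j.
\]
On the other hand, $\sigma(p_i-v_i)\le0$. In the first case, this holds because the edge
of $p$ ends at $v$ and is orthogonal to $e_i$. In the second case, the path to $p$ leaves
$v$ along $-\sigma l_je_i$, and $l_j>S_{j-1}$. Thus $\|p-q\|\ge\delta_j\ge1$. Both given
edges have scale at most $j+1$, so
\[
  |d(p)-d(q)|\le3n2^{j+1}\le6n\|p-q\|^2.
\]
Finally, dilate the tree by the factor $n$. This gives (T3) and $D\le4n^22^k$. The trunk
then has length $n2^k\ge1+nk\ge1+\ln M$.
\end{proof}

\begin{theorem} \label{THMFIX}
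There is an absolute constant $c_1>0$ such that, for all $1\le m<n$ and
$1\le\epsilon\le h/2$,
\begin{align}
  \frac13\Bigl(\frac{c_1h}{n^2\sqrt\epsilon}\Bigr)^{n}-1
  \ \le\ N(m,n,h,\epsilon)\ \le\ \Bigl(\frac{3h}{\sqrt\epsilon}\Bigr)^{n}. \label{FIX}
\end{align}
In particular, for fixed $n>m$ and $h\to\infty$, we have
$N(m,n,h,\epsilon)=\Theta((h/\sqrt\epsilon)^n)$ uniformly in this range of $\epsilon$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{UP3}. For the lower bound, put $K=K_0\sqrt\epsilon$
and $c_1=1/(8C_1K_0)$. Let $k$ be the largest integer with $4C_1Kn^22^k\le h$. Then
$2^k>c_1h/(n^2\sqrt\epsilon)$. If $k\le0$, the left side of \eqref{FIX} is negative. If
$k\ge1$, Lemmas \ref{LEMLOW} and \ref{LEMH} give $N\ge2^{nk}/3-1$.
\end{proof}

\subsection{The order of the exponent in every dimension}

When $n$ grows with $h$, we use a tree that branches after every bounded stretch. Its
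leaves correspond to the signed sums of a list of vectors.

\begin{lemma} \label{LEMLAD}
Let $u_1,\dots,u_k\in\R^{n-1}$ satisfy
\begin{align}
  1\le\|u_j\|\le4, \qquad
  \dist\Bigl(\sum_{i<j}\sigma_iu_i,\ \R u_j\Bigr)\ge\frac12 \label{SUMS}
\end{align}
for all $j\le k$ and all nonzero $\sigma\in\{-1,0,1\}^{j-1}$. Then $\R^n$ contains an
admissible tree with $D\le7k$, $M=2^k$ and $r=1$. If the $u_j$ are orthonormal and $k\ge8$,
it also contains one with $D\le7k$, $M\ge e^{k/8}$ and $r=\sqrt k$.
\end{lemma}
\begin{proof}
Write $\R^n=\R^{n-1}\times\R$, and call the last coordinate the height. Start at the
origin with a vertical trunk of length $k+1$. For $j=1,\dots,k$, continue every current
end by the two horizontal edges $\pm u_j$. Continue each of them by one vertical edge, of
length $1$ if $j<k$ and of length $k$ if $j=k$. All vertical edges point upwards. The
$2^k$ leaves have the same depth, which is at most $7k$. Conditions (T1) and (T2) are clear.

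Let $p,q$ lie on edges without a common vertex. If the height ranges of the two edges are
disjoint, then $\|p-q\|\ge1$. Otherwise, both edges reach the height $k+j$ for some
$1\le j\le k$. Their horizontal projections then lie on segments of the form
$\sum_{i<j}\pm u_i+[-1,1]u_j$. Segments with different sign sequences have distance at
least $1$ by \eqref{SUMS}. Each segment belongs to five edges: its two halves and the
vertical edges at its midpoint and at its ends. Two of these without a common vertex have
distance at least $\|u_j\|\ge1$. Hence $\|p-q\|\ge1$ in all cases. If the heights of $p$
and $q$ differ by $t$, then at most $t+1$ horizontal levels lie between them. Therefore
\[
  |d(p)-d(q)|\le t+4(t+1)\le9\|p-q\|^2.
\]
This proves (T3). Marking all leaves gives the first claim.

For the second claim, mark a maximal set of sign sequences with mutual Hamming distances
at least $k/4$, as in the Gilbert--Varshamov bound. By Hoeffding's inequality, a Hamming
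ball of radius $k/4$ has at most $2^ke^{-k/8}$ elements. Thus $M\ge e^{k/8}$. The marked
leaves have mutual distances at least $2\sqrt{k/4}=\sqrt k$. Their height exceeds that of
all earlier edges by at least $k\ge\sqrt k$.
\end{proof}

Orthonormal vectors give only $k\le n-1$. Random vectors gain a logarithmic factor, as
they do in the coin-weighing problem of Erd\H{o}s and R\'enyi \cite{ER}.

\begin{lemma} \label{LEMVEC}
If $\nu=n-1$ exceeds an absolute constant and $1\le k\le(\nu\ln\nu)/8$, then there are
vectors $u_1,\dots,u_k\in\R^\nu$ that satisfy \eqref{SUMS}.
\end{lemma}
\begin{proof}
Let the $u_j$ be independent centered Gaussian vectors with covariance $(4/\nu)I$. Denote
by $X_d$ a chi-squared variable with $d$ degrees of freedom. Since $\|u_j\|^2$ has the law
of $4X_\nu/\nu$, the bounds on the norms fail with probability at most $2ke^{-c\nu}$.

Fix $j$ and a vector $\sigma$ with $t\ge1$ nonzero entries. Given $u_j$, the squared
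distance in \eqref{SUMS} has the law of $4tX_{\nu-1}/\nu$. The Chernoff bound gives
$\Pr(X_d\le\vartheta d)\le(e\vartheta)^{d/2}$ for $0<\vartheta<1$. Hence the distance is
less than $1/2$ with probability at most
\[
  \Bigl(\frac{e\nu}{16t(\nu-1)}\Bigr)^{(\nu-1)/2}\le(2t)^{-(\nu-1)/2}.
\]
There are at most $(2k+1)^{\sqrt\nu}$ vectors $\sigma$ with $t\le\sqrt\nu$, and at most
$3^k\le\nu^{0.14\nu}$ vectors in all. The total probability of failure is at most
\[
  2ke^{-c\nu}+k(2k+1)^{\sqrt\nu}\,2^{-(\nu-1)/2}+k\,\nu^{0.14\nu-(\nu-1)/4},
\]
which is less than $1$ for large $\nu$.
\end{proof}

The two families of trees together cover all dimensions.

\begin{theorem} \label{THMALL}
There are absolute constants $c_2,h_0>0$ such that, for all $h\ge h_0$ and all $1\le m<n$,
\begin{align}
  c_2\min\{h,\ n\ln h\}\ \le\ \ln N(m,n,h,1)\ \le\ 4\min\{h,\ n\ln h\}. \label{ALL}
\end{align}
If in addition $n\ge h$, then $N(m,n,h,h/2)\ge e^{c_2h}$.
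\end{theorem}
\begin{proof}
We take $h_0$ large enough for all the estimates below. The upper bound follows from
\eqref{UP2} and \eqref{UP3}.

If $n\le h^{1/4}$, Theorem \ref{THMFIX} gives $N\ge\frac13(c_1\sqrt h)^n-1\ge h^{n/4}$.
If $n>h^{1/4}$, put
\[
  k=\Bigl\lfloor\min\Bigl\{\frac{h}{7C_1K_0},\ \frac{(n-1)\ln(n-1)}{8}\Bigr\}\Bigr\rfloor
  \ \ge\ c\min\{h,\ n\ln h\}.
\]
Lemmas \ref{LEMVEC}, \ref{LEMLAD} and \ref{LEMLOW}, the last with $K=K_0$, give
$N\ge2^k/3-1$. This proves \eqref{ALL}.

Finally, let $n\ge h$. Put $K=\max\{K_0,7C_1\}$ and $k=\lfloor h/(7C_1K)\rfloor$. Then
$8\le k\le n-1$, so the second tree of Lemma \ref{LEMLAD} is available. It satisfies
$C_1KD\le h$ and
\[
  K^2r^2=K^2k\ge\frac{Kh}{14C_1}\ge\frac h2.
\]
Lemma \ref{LEMLOW} with $\epsilon=h/2$ gives $N\ge e^{k/8}/3-1\ge e^{c_2h}$, after a
decrease of $c_2$ if necessary.
\end{proof}

\begin{remark}
A method that halves the initial residual reaches the tolerance $h/2$, so the last bound
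applies to it. All the lower bounds apply to the iteration \eqref{GCN} with any rule for
the time steps and any rule for updating the Jacobian. They also apply if the method adds
correctors, difference approximations, restarts or integrators of higher order.
\end{remark}

\section{Conclusions}

For systems with a Lipschitz Jacobian, there are two classical conditions under which
$O(h)$ evaluations suffice. Either the Jacobian is uniformly regular everywhere, or the
system is square and its Newton flow is regular. We have shown that the second condition
does not extend to underdetermined systems. If only the generalized Newton flow from
$x_0$ is regular, the worst-case cost of reaching the residual $\mu^2/L$ is
$\exp(\Theta(\min\{h,n\ln h\}))$ for large $h$ and every $m<n$. In fixed dimension it is
$\Theta(h^n)$. A complexity bound for a generalized continuation Newton method that is
polynomial in $h$ and $n$ must therefore rest on a further assumption.

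These are worst-case statements, and the constants have not been optimized. They do not
conflict with the good performance on the test problems in \cite{LX}. Our examples are
not analytic, and the flow is required to be regular from one initial point only. We leave
open the complexity under quantitative analyticity assumptions, and the best constant in
the exponent of \eqref{ALL} as a function of $n-m$.

\end{document}
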